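\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Be}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\Var}{Var}

\title[The Law of Stochastic Consensus]{The Law of Stochastic Consensus:\\ Boundary Exponents and Beta Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Macault's model of opinion exchange, agents on a finite connected network hold two-color urns and reinforce them with their neighbors' draws. Each urn starts with one ball, which shows the true state with probability $\alpha\in(0,1)$, and beliefs converge to a random consensus. For every non-unanimous profile of signals, we prove that the consensus has density $g(x)x^{a-1}(1-x)^{b-1}$, where $g$ is continuous and strictly positive on the closed interval $[0,1]$ and $a,b$ are explicit functions of degrees and graph distances. We then examine the conjecture that the consensus under random signals is beta distributed. For $\alpha\ne1/2$ it fails on every network, even after unanimous profiles are discarded. For fixed $\alpha\neq1/2$, it holds asymptotically in Kolmogorov distance along a sequence of networks if and only if the degrees satisfy $\max_i d_i^2/\sum_i d_i^2\to0$. The approximation comes with an error bound that holds for all connected networks.
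\end{abstract}
\maketitle

\section{Introduction}

The harm done by a false report is poorly measured by the average credit it receives. One also wants to know how likely a population is to end up almost certain of it, and how this risk depends on where its first believers are placed. The averaging model of \citet{DG74} leaves little room for this question, since initial opinions determine the outcome.

\citet{M22} proposed a model in which agents relay random draws from their beliefs. His main result is that beliefs on a connected network converge to a common random limit with full support on $[0,1]$. From simulations, he conjectured that this limit has a beta distribution, that its mean is the accuracy $\alpha$ of the signals, and that the sum of its two parameters does not depend on $\alpha$. Full support says that extreme outcomes are possible. This paper determines the order of their probability and examines the three conjectures.

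\subsection{Contribution}

Networks are finite and connected throughout. Our main result, Theorem~\ref{th:main}, states that for every non-unanimous profile of signals the consensus has the density of an explicit beta distribution $\Be(a,b)$, multiplied by a function that is continuous and positive on all of $[0,1]$. Each agent $j$ contributes
\[
\frac1{d_j}+r_j\sum_{i\in N(j)}\frac1{d_i}
\]
to the parameter of her own signal. Here $d_j$ is her degree, $N(j)$ her neighborhood, and $r_j$ her distance to the nearest agent with the opposite signal. This gives the exact power laws of the consensus at $0$ and $1$. It contains the full support statement \citep[Theorem~4]{M22}, whose original argument stops after the attainability step. We do not rely on the proofs of that paper.

We then turn to random signals. The mean of the consensus is $\alpha$, and the beta distribution with the same mean and variance has a parameter sum that depends only on the network. For $\alpha\ne1/2$, however, the consensus is never beta distributed, even conditionally on initial disagreement (Corollary~\ref{co:annealed}). Theorem~\ref{th:approx} bounds its Kolmogorov distance to the matching beta distribution by
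\[
\frac{C}{\sqrt{\alpha(1-\alpha)}}\cdot\frac{\max_i d_i}{(\sum_i d_i^2)^{1/2}},
\]
with $C$ an absolute constant. Theorem~\ref{th:iff} shows that, for fixed $\alpha\ne1/2$, the last ratio must tend to zero for any beta approximation to become exact. The conjecture is thus asymptotically correct for large regular networks and, when $\alpha\neq1/2$, remains false for large stars.

\subsection{Literature}

Synchronization of interacting P\'olya urns was studied by \citet{DLM14} and \citet{CDM16} under mean-field interaction. For reinforced processes on networks with a common step size, \citet{ACG17} prove synchronization and central limit theorems, and show that the limit has no atom in $(0,1)$. \citet{ACG22} study whether it charges $0$ and $1$. Convergence results for related network models appear in \citet{KS19}, \citet{Me23} and \citet{DKS26}. We claim no novelty for convergence itself, and include a short proof for completeness. For a single urn with several draws per period, \citet{CW05} prove that the limit is absolutely continuous, and \citet{CK11} study its moments. To our knowledge, earlier work identifies neither the boundary exponents of a network consensus nor the networks on which it is approximately beta.

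Several of our ideas have classical counterparts. Small values of the limit of a branching process arise when the population stays minimal for a long time; see \citet{D71}, \citet{J04} and \citet{MO08}. We apply this principle to the balls of a rare color. Tracing opinions back to their origin is the usual duality for the voter model \citep{HL75}, and the correlation inequality in Lemma~\ref{le:shares} is an elementary case of the disjoint occurrence idea of \citet{BK85}. Our variance estimate yields the criterion for the wisdom of crowds that \citet{GJ10} found for DeGroot learning on undirected networks. It involves the effective population size that \citet{SR05} obtained for the voter model.

\section{The Model}

\subsection{Network and signals}

Let $G=(V,E)$ be a connected simple undirected graph with $N\ge2$ agents and adjacency matrix $A$. We write
\[
d=\min_i d_i,\qquad D=\sum_i d_i,\qquad \delta_i=\frac{d_i}{D},\qquad \delta_*=\max_i\delta_i,\qquad H=\sum_i\delta_i^2 .
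\]
Note that $\delta_*^2\le H\le\delta_*\le1/2$.

White stands for the true state and black for the false one. Agent $i$ receives a signal $\sigma_i$, equal to $1$ if it is white and to $0$ otherwise. Under $\PP_\sigma$ the profile $\sigma$ is fixed. Under $\PP_\alpha$, with $0<\alpha<1$, the signals are independent and white with probability $\alpha$. A profile is \emph{unanimous} if all signals agree.

\subsection{Beliefs and communication}

At time $0$, the urn of each agent holds one ball, of the color of her signal. In each period all agents sample a uniform ball from their own urns, with replacement. These draws are mutually independent given the past. Each agent then adds to her urn one copy of each ball drawn by a neighbor.

Let $W_i^t$ and $B_i^t$ count the white and black balls in urn $i$ at time $t$. Their sum is $S_i^t=1+d_it$. The belief of agent $i$ is the white proportion $Z_i^t=W_i^t/S_i^t$.

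For a non-unanimous profile, let $r_j$ be the graph distance from $j$ to $\{i:\sigma_i\ne\sigma_j\}$. Put $\rho_j=\sum_{i\in N(j)}1/d_i$ and
\begin{equation}\label{eq:ab}
a(\sigma)=\sum_{j:\,\sigma_j=1}\Big(\frac1{d_j}+r_j\rho_j\Big),\qquad
b(\sigma)=\sum_{j:\,\sigma_j=0}\Big(\frac1{d_j}+r_j\rho_j\Big).
\end{equation}

\subsection{Example}

Take three agents on a line, with only the middle one misinformed. Then $a=3$ and $b=5/2$. By Theorem~\ref{th:main}, the density of the consensus lies between two positive multiples of $x^2(1-x)^{3/2}$.

Positions matter even when all degrees are equal. Place an even number $k$ of misinformed agents on a long cycle. If no two are adjacent, then $b=3k/2$. If they are consecutive, then $b=k^2/4+k$. The probability that the false state keeps a share at most $x$ of the consensus is of order $x^b$ as $x\to0$. A large cluster is therefore much harder to eradicate than the same number of scattered believers.

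\section{Results}

\subsection{Urn dynamics}

Let $X_j^t$ indicate that agent $j$ draws white at time $t$, and let $\F_t$ be the history up to time $t$. Then $W^{t+1}=W^t+AX^{t+1}$. We write $\PP_{n,s}$ for the law of this Markov chain started from $W^s=n$ at time $s$. For a vector $n$ of nonnegative integers, set
\[
|n|=\sum_i n_i,\qquad \langle n\rangle=\sum_i n_i/d_i .
\]
Although urns grow at different speeds, a suitable time-dependent average of beliefs is a martingale.

\begin{lemma}\label{le:mart}
There are deterministic vectors $w(t)$, $t\ge0$, with
\begin{equation}\label{eq:w}
\frac1{D(t+1/d)}\le w_i(t)\le\frac1{Dt}\qquad(t\ge1),
\end{equation}
such that $M_t=w(t)\cdot W^t$ and $\gamma(t)=Aw(t+1)$ satisfy
\begin{equation}\label{eq:inc}
M_{t+1}-M_t=\sum_j\gamma_j(t)\big(X_j^{t+1}-Z_j^t\big).
\end{equation}
Moreover $M_t=\sum_ip_i(t)Z_i^t$, where the weights $p_i(t)=w_i(t)S_i^t$ sum to $1$ and lie in $[\delta_i/2,2\delta_i]$.
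\end{lemma}

\begin{proof}
Identity \eqref{eq:inc} holds, whatever the values of the draws, provided that
\[
w_i(t)=w_i(t+1)+\gamma_i(t)/S_i^t .
\]
Since $1/(t+1/d)\le d_i/S_i^t\le1/t$, this recursion carries \eqref{eq:w} from $t+1$ to $t\ge1$. Run it backwards from $w_i(T)=1/(DT)$, and let $T\to\infty$ along a diagonal subsequence.

Applying \eqref{eq:inc} to all-white urns shows that $\sum_ip_i(t)$ is constant. It equals $1$ because $p_i(t)\to\delta_i$. The bounds on $p_i(t)$ follow from \eqref{eq:w} and, for $t=0$, from $p_i(0)=w_i(1)+\gamma_i(0)$.
\end{proof}

Thus $M_t$ is a $[0,1]$-valued martingale. We call its limit $Z$. Exchanging the colors replaces $Z$ by $1-Z$. We shall often use
\begin{equation}\label{eq:gamma}
\gamma_j(t)\le\frac{\delta_j}{t+1},\qquad
\sum_j\gamma_j(t)^2Z_j^t\le\frac{2\delta_*M_t}{(t+1)^2}\le\frac{M_t}{(t+1)^2}.
\end{equation}
Given $\F_s$, the mean of $Z_i^{s+1}$ is a deterministic convex combination of the $Z_j^s$, and its variance is at most $1/(d(s+1)^2)$. By induction, for every real $x$,
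\begin{equation}\label{eq:stay}
\max_j\E(Z_j^s-x)^2\le\max_j\E(Z_j^t-x)^2+\frac1{dt}\qquad(1\le t\le s).
\end{equation}

We also need the genealogy of the balls. Label each ball by its urn and, unless it is an initial ball, by the draw that added it. The set of labels in an urn at a given time is deterministic. Hence the labels selected by the different draws are independent of each other and of $\sigma$. The balls added by a draw are the \emph{children} of the selected ball and inherit its color.

Keeping the selections fixed, let $M_t^{(i)}$ and $\xi_i$ be the values of $M_t$ and $Z$ when $i$ alone has a white signal. Every ball descends from exactly one initial ball, so
\begin{equation}\label{eq:xi}
Z=\sum_i\xi_i\sigma_i,\qquad \xi_i\ge0,\qquad\sum_i\xi_i=1,\qquad \E\xi_i=p_i(0),
\end{equation}
and $\xi$ is independent of $\sigma$. We set $Q=\sum_i\xi_i^2$ and $v=\E Q$. The number $v$ depends only on $G$.

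\subsection{Emergence of consensus}

\begin{theorem}\label{th:cons}
From any initial state, $Z_i^t\to Z$ almost surely for every $i$. Moreover
\[
\E_\alpha Z=\alpha,\qquad \Var_\alpha Z=\alpha(1-\alpha)v,\qquad H/4\le v\le5H,
\]
and $v=(\pi^2/6+O(1/d))H$ with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $U_t=\sum_i\delta_i(Z_i^t-\sum_j\delta_jZ_j^t)^2$. Since $Z_i^{t+1}-Z_i^t=((AX^{t+1})_i-d_iZ_i^t)/S_i^{t+1}$,
\[
\E[U_{t+1}\mid\F_t]=U_t-\frac2{Dt}\sum_{\{i,j\}\in E}(Z_i^t-Z_j^t)^2+O(t^{-2})\le\Big(1-\frac ct\Big)U_t+\frac C{t^2},
\]
where $c>0$ because $G$ is connected. So $U_t+C\sum_{s\ge t}s^{-2}$ is a nonnegative supermartingale and $\sum_t\E U_t/t<\infty$. Hence $U_t\to0$ almost surely. As $M_t$ is a convex combination of beliefs, they all converge to $Z$.

The mean and variance follow from \eqref{eq:xi}. Since $\E_\alpha Z_j^t=\alpha$, orthogonality of the increments \eqref{eq:inc} also gives
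\[
v=\sum_ip_i(0)^2+\sum_{t\ge1}\sum_j\gamma_j(t)^2\Big(1-\frac{\Var_\alpha Z_j^t}{\alpha(1-\alpha)}\Big).
\]
The last factor lies in $[0,1]$, which yields $H/4\le v\le5H$. For the expansion, take $\alpha=1/2$. We have $\Var_\alpha Z_j^1=1/(4+4d_j)$, so the last factor is $1+O(1/d)$ by \eqref{eq:stay}. By \eqref{eq:w}, $p_i(0)=\delta_i(1+O(1/d))$ and $\gamma_j(t)=\delta_j(1+O(1/d))/(t+1)$. Summing over $t$ gives the claim.
\end{proof}

In particular, along a sequence of networks, $Z\to\alpha$ in probability if and only if $\delta_*\to0$.

\subsection{Density of the consensus}

\begin{theorem}\label{th:main}
Let $G$ be connected and $\sigma$ non-unanimous, and let $a,b$ be given by \eqref{eq:ab}. Under $\PP_\sigma$, the consensus $Z$ has a density
\[
f_\sigma(x)=g_\sigma(x)\,x^{a-1}(1-x)^{b-1},\qquad 0<x<1,
\]
where $g_\sigma$ is continuous and strictly positive on $[0,1]$. In particular, if $Y\sim\Be(a,b)$, there is $C=C(G)$ such that, for every Borel set $I$,
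\[
C^{-1}\PP(Y\in I)\le\PP_\sigma(Z\in I)\le C\,\PP(Y\in I).
\]
\end{theorem}

The proof uses three lemmas. The first bounds Laplace transforms, the second finds the exact tail at $0$, and the third provides the smoothness needed to pass from tails to densities. In this subsection, the positive constants $c,C$ may depend on $G$ and on parameters that have been fixed, but never on time or on the current state.

\begin{lemma}\label{le:laplace}
\textup{(i)} For $t\ge1$,
\[
\E[e^{tZ/5}\mid\F_t]\le e^{|W^t|},\qquad \E[e^{-tZ/5}\mid\F_t]\le e^{-|W^t|/(20D)}.
\]
\textup{(ii)} Let $\lambda>0$ and $T\geq1$. Define $\lambda_j(T)=\lambda$ and, for $0\le t<T$,
\begin{equation}\label{eq:rec}
\lambda_j(t)=\lambda_j(t+1)+\frac{1-\exp\big(-\sum_{i\in N(j)}\lambda_i(t+1)\big)}{1+d_jt}.
\end{equation}
Then $\exp(-\sum_j\lambda_j(t)W_j^t)$, $0\le t\le T$, is a supermartingale.

\noindent\textup{(iii)} Fix $\lambda>0$ and a vector $n'$ of nonnegative integers. For all $1\le s\le T$, all $\theta>0$ and all states $n\ge n'$,
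\[
\E_{n,s}e^{-\lambda|W^T|}\le C(s/T)^{\langle n'\rangle},\qquad
\E_{n,s}e^{-\theta Z}\le C(s/\theta)^{\langle n'\rangle}.
\]
\end{lemma}

\begin{proof}
(i) A Bernoulli variable $X$ of mean $z$ satisfies $\E e^{u(X-z)}\le e^{u^2z}$ for $|u|\le1$. By \eqref{eq:inc} and \eqref{eq:gamma}, for $|\mu|\le s+1$,
\[
\E[e^{\mu M_{s+1}}\mid\F_s]\le\exp\big((\mu+\mu^2/(s+1)^2)M_s\big).
\]
Iterate this from $\mu_T=\pm t/5$ down to time $t$, with $\mu_s=\mu_{s+1}+\mu_{s+1}^2/(s+1)^2$. By induction $|\mu_s|\le3t/10$ and $0\le\mu_s-\mu_T\le(3t/10)^2/t\le t/10$. Letting $T\to\infty$ bounds the two expectations by $e^{3tM_t/10}$ and $e^{-tM_t/10}$. Finally, $|W^t|/(2D)\le tM_t\le|W^t|/D$ by \eqref{eq:w}.

(ii) For $y\ge0$ we have $\E[e^{-yX_j^{t+1}}\mid\F_t]\le\exp(-(1-e^{-y})W_j^t/S_j^t)$. Take $y=\sum_{i\in N(j)}\lambda_i(t+1)$ and multiply over $j$.

(iii) All $\lambda_i(t)$ are at least $\lambda$, so \eqref{eq:rec} gives $\lambda_j(t)\ge c\log(T/t)$ for $1\le t\le T$. Inserting this bound into \eqref{eq:rec} again,
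\[
\lambda_j(s)\ge\sum_{t=s}^{T-1}\frac{1-((t+1)/T)^c}{1+d_jt}\ge\frac1{d_j}\log\frac Ts-C .
\]
By (ii), the first expectation is at most $\exp(-\sum_j\lambda_j(s)n_j')$, which proves the first bound. The second is trivial if $\theta<s$. Otherwise take $T=\lceil\theta\rceil$, so that $\theta\ge T/5$, and combine (i) with the first bound for $\lambda=1/(20D)$.
\end{proof}

\begin{lemma}\label{le:tail}
There is $\ell\in(0,\infty)$ such that $\PP_\sigma(Z\le x)\sim\ell x^a$ as $x\downarrow0$. Also, for each fixed $K$, $\PP_\sigma(|W^t|\le K)\le Ct^{-a}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
\emph{The minimal state.} A color travels at most one edge per period. So an agent $j$ with a white signal must draw white at times $1,\dots,r_j$. Call these draws forced. For $t\ge N$ it follows that $W^t\ge n^*$, where
\[
n_i^*=\sigma_i+\sum_{j\in N(i)}\sigma_jr_j,\qquad\langle n^*\rangle=a .
\]
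Lemma~\ref{le:laplace}(iii) with $s=N$ and $n'=n^*$, together with Markov's inequality, proves the second assertion.

For $t\ge N$, the event $W^t=n^*$ occurs exactly when all unforced draws up to time $t$ are black. This scenario is feasible. Indeed, by induction on $r_j$, an agent $j$ with a white signal receives a black ball at time $r_j$ from a neighbor on a shortest path to a black signal. In particular $n_i^*<S_i^N$ for all $i$, and
\begin{equation}\label{eq:q}
q_t:=\PP_\sigma(W^t=n^*)=q_N\prod_{u=N}^{t-1}\prod_i\Big(1-\frac{n_i^*}{1+d_iu}\Big)\sim q\,t^{-a}
\end{equation}
for some $q>0$.

\emph{A scaling limit.} We claim that, for every $y>0$, the limit
\begin{equation}\label{eq:psi}
\psi(y)=\lim_{s\to\infty}\E_{n^*,s}e^{-ysZ}
\end{equation}
exists and is positive. From a fixed state $n$ at a large time $t$, agent $j$ alone draws white with probability $n_j/(d_jt)+O(t^{-2})$. Several agents do so with probability $O(t^{-2})$. Consider the continuous-time chain that, for each $j$, adds one ball to every urn of $N(j)$ at rate $n_j/d_j$. On the time scale $u=\log(t/s)$, the successive holding times and jumps of $W$ under $\PP_{n^*,s}$ converge jointly in law to those of this chain. The chain has linear rates and bounded jumps, so it does not explode. Therefore, for fixed $u>0$ and $T=\lceil se^u\rceil$, the vector $W^T$ converges in law. By \eqref{eq:w}, so does $sM_T$. By \eqref{eq:gamma},
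\[
\E_{n^*,s}(sZ-sM_T)^2\le s^2M_s/T\le|n^*|e^{-u}.
\]
For every $u$, the sequence in \eqref{eq:psi} is thus within $Cye^{-u/2}$ of a convergent sequence, so it converges. Since $\E_{n^*,s}[sZ]\le|n^*|$, the limit is positive by Jensen's inequality. The same bound shows that the expectations in \eqref{eq:psi} are Lipschitz in $y$, uniformly in $s$.

\emph{The Laplace transform.} Let $\zeta$ be the first time $t\ge N$ with $W^t\ne n^*$. By \eqref{eq:q}, $\PP_\sigma(\zeta=t)\le Ct^{-a-1}$. At time $\zeta$ the state exceeds $n^*$ by at least one ball, which adds at least $1/N$ to $\langle\cdot\rangle$. Fix $\varepsilon\in(0,1)$ and put $s=\lfloor\varepsilon\theta\rfloor$. For large $\theta$, Lemma~\ref{le:laplace}(iii) gives
\[
\E_\sigma[e^{-\theta Z};\zeta\le s]\le C\sum_{t\le s}t^{-a-1}(t/\theta)^{a+1/N}\le C\varepsilon^{1/N}\theta^{-a},
\]
with $C$ independent of $\varepsilon$. On the other hand, as $\theta\to\infty$,
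\[
\theta^a\,\E_\sigma[e^{-\theta Z};\zeta>s]=\theta^aq_s\,\E_{n^*,s}e^{-\theta Z}\longrightarrow q\,\varepsilon^{-a}\psi(1/\varepsilon)>0 .
\]
The lower and upper limits of $\theta^a\E_\sigma e^{-\theta Z}$ are therefore positive and finite, and they differ by at most $C\varepsilon^{1/N}$. Since $\varepsilon$ is arbitrary, they have a common value $\ell'$. By Karamata's Tauberian theorem \citep[Section XIII.5]{F71}, the relation $\E_\sigma e^{-\theta Z}\sim\ell'\theta^{-a}$ implies $\PP_\sigma(Z\le x)\sim\ell'x^a/\Gamma(a+1)$.
\end{proof}

\begin{lemma}\label{le:fourier}
There is $\varepsilon_0=\varepsilon_0(G)>0$ with the following property. Fix an integer $K\ge1$. For a state $n$ at time $t\ge1$, put $\nu=\min(|W^t|,|B^t|)$ and $\varphi(\theta)=\E_{n,t}e^{\ii\theta Z}$. Then
\begin{align}
|\varphi(\theta)|&\le C\exp(-c\nu\theta^2/t^2)&&\text{if }|\theta|\le\varepsilon_0t,\label{eq:low}\\
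|\varphi(\theta)|&\le Ce^{-c\nu}(t/|\theta|)^{K/N}&&\text{if }|\theta|>\varepsilon_0t\text{ and }\nu\ge K.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
\emph{A conditionally independent sum.} Call a ball old if it is present at time $t$. Among the $Nt$ draws made at times in $(t,2t]$, let $R$ be the set of those that select an old ball. Let $\mathcal G$ record all selections after time $t$, except that for a draw in $R$ it records only that the selected ball is old. Given $\mathcal G$, the colors $X_e$, $e\in R$, are independent, and $X_e$ has mean $Z_j^t$ if $e$ is a draw of agent $j$.

The \emph{family} of $e\in R$ consists of the balls it adds and their descendants. These families are disjoint and $\mathcal G$-measurable. Give each ball of urn $i$ the weight $w_i(T)$ at time $T$. By Lemma~\ref{le:mart}, the weight of the family of $e$ is a martingale from time $2t$ on. Let $\eta_e$ be its limit. Then $\sum_{e\in R}\eta_e\le1$, and $Z-\sum_{e\in R}\eta_eX_e$ is $\mathcal G$-measurable. Put $z=\min_jZ_j^t(1-Z_j^t)$. Since $|1-p+pe^{\ii u}|\le\exp(-p(1-p)(1-\cos u))$,
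\begin{equation}\label{eq:cos}
|\varphi(\theta)|\le\E\exp\Big(-z\sum_{e\in R}(1-\cos\theta\eta_e)\Big).
\end{equation}

\emph{The weights are spread out.} By \eqref{eq:gamma}, the martingales below have increments bounded by $1/(s+1)$ at times $s\ge t$. By Azuma's inequality, each deviates by more than $1/12$ in a given direction with probability at most $e^{-t/288}$.

At time $2t$, the families consist of all balls added during $(t,2t]$. Their total weight is at least $t/(2t+1)\ge1/3$. Hence $\sum_{e\in R}\eta_e\ge1/4$, except with probability at most $e^{-t/288}$.

Next fix a deterministic set $J$ of at most $t/12$ draws in $(t,2t]$. Recolor all old balls black, and make the draws in $J$ display white whatever they select. In \eqref{eq:inc}, these draws contribute at most $|J|/t$ in total, and the other terms form a martingale. The families of $J\cap R$ are entirely white in this process. So $\sum_{e\in J\cap R}\eta_e\le1/6$, except with probability at most $e^{-t/288}$.

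There are at most $(eN/\varepsilon_0)^{\varepsilon_0t}$ sets $J$ with $|J|\le\varepsilon_0t$. Choose $\varepsilon_0\le1/12$ so small that this number is at most $e^{t/576}$. With probability at least $1-2e^{-t/576}$, the lower bound and all these upper bounds hold together. The set $\{e\in R:\eta_e>1/(\varepsilon_0t)\}$ has at most $\varepsilon_0t$ elements. On this event, its complement $R'$ in $R$ therefore satisfies
\[
\sum_{e\in R'}\eta_e\ge\frac1{12},\qquad\text{and so}\qquad\sum_{e\in R'}\eta_e^2\ge\frac1{144Nt}.
\]
Using $1-\cos u\ge u^2/3$ for $|u|\le1$ in \eqref{eq:cos}, we obtain
\begin{equation}\label{eq:stepA}
|\varphi(\theta)|\le e^{-cz\theta^2/t}+2e^{-t/576}\qquad(|\theta|\le\varepsilon_0t).
\end{equation}

\emph{Both colors reach every urn.} Each draw of agent $i$ during $(s,2s]$ is white with conditional probability at least $W_i^s/(2Ns)$. For $0\le\lambda\le1$ and $j\in N(i)$, this gives
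\[
\E[e^{-\lambda W_j^{2s}}\mid\F_s]\le e^{-\lambda W_i^s/(4N)}.
\]
The same inequality is trivial for $j=i$. Iterate it $N$ times along a path from an urn with the most white balls, with pauses if needed. With $T=2^Nt$, we get $\E_{n,t}e^{-\lambda W_j^T}\le e^{-c\lambda\nu}$ for every $j$. The same holds for $B_j^T$.

Now apply \eqref{eq:stepA} at time $T$, and note that $Z_j^T(1-Z_j^T)\ge\min(W_j^T,B_j^T)/(2NT)$. For $|\theta|\le\varepsilon_0t$ and $\lambda$ a small constant multiple of $\theta^2/t^2$,
\[
|\varphi(\theta)|\le\sum_j\E_{n,t}\big[e^{-\lambda W_j^T}+e^{-\lambda B_j^T}\big]+2e^{-t/576}\le2Ne^{-c\nu\theta^2/t^2}+2e^{-t/576}.
\]
Since $\nu\theta^2/t^2\le Ct$, this proves \eqref{eq:low}.

If $|\theta|>\varepsilon_0t$, apply \eqref{eq:low} at time $T=\lceil|\theta|/\varepsilon_0\rceil$, for which $|\theta|/T\ge\varepsilon_0/2$. Ball counts never decrease, so for a constant $\lambda>0$,
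\[
|\varphi(\theta)|\le C\,\E_{n,t}\big[e^{-2\lambda|W^T|}+e^{-2\lambda|B^T|}\big]\le Ce^{-\lambda\nu}\,\E_{n,t}\big[e^{-\lambda|W^T|}+e^{-\lambda|B^T|}\big].
\]
Apply Lemma~\ref{le:laplace}(iii) to each color, with a vector $n'$ such that $|n'|=K$. There are finitely many such vectors, and each has $\langle n'\rangle\ge K/N$. This proves \eqref{eq:high}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix an integer $L\ge2(a+b)$ and put $K=N(L+3)$.

\emph{Step 1: conditional densities.} Consider a state $n$ at time $t$ with $\nu\ge K$. By Lemma~\ref{le:fourier} and Fourier inversion, $Z$ has under $\PP_{n,t}$ a density $h=h_{n,t}\in C^{L+1}(\mathbb R)$, with $\sup|h^{(k)}|\le Ct^{k+1}$ for $k\le L+1$. We claim that, for $x>0$,
\begin{equation}\label{eq:hprime}
|h'(x)|\le Ct^2\min\big\{(tx)^L,\ \PP_{n,t}(|Z-x|\le1/t)^{1/3}\big\}.
\end{equation}
The first bound is Taylor's formula at $0$, since $h$ vanishes on $(-\infty,0]$. For the second, let $p$ be the probability in \eqref{eq:hprime} and $F$ the distribution function of $h$. We may assume $p>0$. For $0<u\le1/t$,
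\[
u^2|h'(x)|\le|F(x+u)-2F(x)+F(x-u)|+Ct^3u^3\le p+Ct^3u^3 .
\]
Take $u=p^{1/3}/t$.

\emph{Step 2: a derivative bound.} Let $\tau$ be the first time at which $\min(|W^t|,|B^t|)\ge K$. We have $\tau\ge1$, and $\tau$ is almost surely finite by Lemma~\ref{le:tail} applied to both colors. Write $h_\tau=h_{W^\tau,\tau}$. By the strong Markov property, $f(x)=\E_\sigma h_\tau(x)$ is a density of $Z$. We show that
\begin{equation}\label{eq:lip}
\E_\sigma|h_\tau'(x)|\le Cx^{a-2}\qquad(0<x\le1/2).
\end{equation}
Exactly $D$ balls are added per period, so $|W^\tau|\le K+D$ or $|B^\tau|\le K+D$.

Suppose that $|B^\tau|\le K+D$. Lemma~\ref{le:laplace}(i), with colors exchanged, gives $\PP(Z\le x+1/\tau\mid\F_\tau)\le Ce^{-\tau/10}$. The geometric mean of the two bounds in \eqref{eq:hprime} then yields
\[
|h_\tau'(x)|\le C\tau^2(\tau x)^{L/2}e^{-\tau/60}\le Cx^{L/2}\le Cx^{a-2}.
\]

Suppose that $|W^\tau|\le K+D$. The same lemma gives $\PP(Z\ge x-1/\tau\mid\F_\tau)\le Ce^{-\tau x/5}$. Also $\PP_\sigma(\tau\ge t,\,|W^\tau|\le K+D)\le Ct^{-a}$ by Lemma~\ref{le:tail}. Splitting according to $2^k\le\tau<2^{k+1}$, this case contributes at most
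\[
C\sum_{k\ge0}2^{k(2-a)}\min\big\{(2^kx)^L,\,e^{-2^kx/15}\big\}\le Cx^{a-2},
\]
because $L+2-a>0$. This proves \eqref{eq:lip}.

\emph{Step 3: the endpoints.} The function $f$ is finite almost everywhere. By \eqref{eq:lip} and Fubini's theorem it is finite on $(0,1/2]$, and
\[
|f(y)-f(x)|\le C\int_x^yu^{a-2}\,du\qquad(0<x<y\le1/2).
\]
The symmetric estimate holds on $[1/2,1)$, so $f$ is continuous on $(0,1)$. For $\varepsilon\in(0,1)$ and $x\le1/4$ we get
\[
\PP_\sigma\big(x<Z\le(1+\varepsilon)x\big)=\varepsilon xf(x)+O(\varepsilon^2x^a).
\]
By Lemma~\ref{le:tail}, the left side is $\ell((1+\varepsilon)^a-1)x^a+o(x^a)$. Divide by $\varepsilon x^a$, let $x\to0$, and then let $\varepsilon\to0$. This gives $f(x)/x^{a-1}\to a\ell>0$. Exchanging colors, $f(x)/(1-x)^{b-1}$ has a finite positive limit at $1$.

\emph{Step 4: the interior.} It remains to show that $f(x)>0$ for each $x\in(0,1)$. With positive probability, all urns contain both colors at time $2N$: let black spread for $N$ periods, then white. After that, every finite sequence of draws has positive probability. Let all agents draw white in $\lfloor x(t-2N)\rfloor$ of the periods in $(2N,t]$, and black in the others. We obtain states $n(t)$ with $\PP_\sigma(W^t=n(t))>0$, in which $Z_j^t=x+O(1/t)$ for all $j$ and $\nu\ge ct$.

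Work under $\PP_{n(t),t}$. The martingale $\sqrt t(M_s-M_t)$, $t\le s\le t^2$, has increments bounded by $t^{-1/2}$. By \eqref{eq:w} and \eqref{eq:stay}, the sum of its conditional variances satisfies
\[
t\sum_{s=t}^{t^2-1}\sum_j\gamma_j(s)^2Z_j^s(1-Z_j^s)\longrightarrow Hx(1-x)\quad\text{in }L^1 .
\]
A martingale array with uniformly vanishing increments, whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance \citep[Corollary 3.1]{HH80}. Moreover $M_t=x+O(1/t)$ and $t\,\E(Z-M_{t^2})^2\le1/t$. Hence $\sqrt t(Z-x)$ converges in law to $\mathcal N(0,Hx(1-x))$.

By \eqref{eq:low}, the characteristic function of $\sqrt t(Z-x)$ is bounded in modulus by $Ce^{-cu^2}$ for $|u|\le\varepsilon_0\sqrt t$. By \eqref{eq:high}, the integral of its modulus over the remaining $u$ is $O(\sqrt t\,e^{-ct})$. Fourier inversion gives
\[
t^{-1/2}h_{n(t),t}(x)\longrightarrow\big(2\pi Hx(1-x)\big)^{-1/2}>0 .
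\]
Finally, $f\ge\PP_\sigma(W^t=n(t))\,h_{n(t),t}$ almost everywhere, hence everywhere on $(0,1)$ by continuity. Taking $t$ large gives $f(x)>0$.
\end{proof}

\section{Limit Distribution}

Signals are now random, as in Conjectures 7--9 of \citet{M22}.

\subsection{Fixed networks}

Unanimous profiles create atoms at $0$ and $1$, so the beta conjecture cannot hold literally. For $\alpha\ne1/2$, removing them does not repair it.

\begin{corollary}\label{co:annealed}
Let $\kappa=\min_j(1/d_j+\rho_j)$. Then $\kappa\le2$. Under $\PP_\alpha$, the law of $Z$ consists of an atom $(1-\alpha)^N$ at $0$, an atom $\alpha^N$ at $1$, and a density
\[
g_\alpha(x)\,\big(x(1-x)\big)^{\kappa-1},
\]
where $g_\alpha$ is continuous and strictly positive on $[0,1]$. If $\alpha\ne1/2$, the law of $Z$ given that the signals are not unanimous is not a beta distribution.
\end{corollary}

\begin{proof}
Since $\sum_j\rho_j=N$, we have $\kappa\le2$. By \eqref{eq:ab}, $a(\sigma)\ge\kappa$ for every non-unanimous profile, with equality when a minimizing agent holds the only white signal. The same is true of $b(\sigma)$ with colors exchanged. Summing Theorem~\ref{th:main} over profiles gives the form of the density.

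If the conditional law is beta, it must therefore be $\Be(\kappa,\kappa)$, which has mean $1/2$. As $\E_\alpha Z=\alpha$, this requires $\alpha-\alpha^N=(1-\alpha)-(1-\alpha)^N$. Dividing by $\alpha(1-\alpha)$,
\[
\sum_{k=0}^{N-2}\alpha^k=\sum_{k=0}^{N-2}(1-\alpha)^k .
\]
For $N\ge3$ this forces $\alpha=1/2$. For $N=2$ we have $\kappa=2$ and $w_i(t)=1/(2t+2)$, and $M_0=1/2$ for both non-unanimous profiles. By \eqref{eq:inc}, the conditional variance is at most $\frac18\sum_{k\ge3}k^{-2}<\frac1{20}$, whereas $\Be(2,2)$ has variance $\frac1{20}$.
\end{proof}

The exponent $\kappa$ depends only on the network, and equals $1+1/d$ on every $d$-regular one. Better signals thus affect the risk of an almost entirely false consensus through the atom and the constant $g_\alpha(0)$, but leave its exponent unchanged.

\subsection{Large networks}

By Corollary~\ref{co:annealed}, $Z$ is not $\{0,1\}$-valued, so $v<1$. Put
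\[
m=\frac1v-1,\qquad \Delta(G)=\frac{\delta_*}{\sqrt H}=\frac{\max_id_i}{(\sum_id_i^2)^{1/2}} .
\]
By Theorem~\ref{th:cons}, $\Be(\alpha m,(1-\alpha)m)$ has the same mean and variance as $Z$. Its parameter sum $m$ does not depend on $\alpha$, so Conjectures 8 and 9 of \citet{M22} hold for the first two moments. On regular networks, $m+1=(6/\pi^2+O(1/d))N$. For $N=100$ the leading term is about $61$, close to the parameter sums fitted in Table~2 of that paper.

Let $\dK$ denote the Kolmogorov distance, that is, the uniform distance between distribution functions.

\begin{theorem}\label{th:approx}
There is an absolute constant $C$ such that, for every connected $G$ and every $\alpha\in(0,1)$, under $\PP_\alpha$,
\[
\dK\big(Z,\Be(\alpha m,(1-\alpha)m)\big)\le\frac{C\,\Delta(G)}{\sqrt{\alpha(1-\alpha)}} .
\]
The same bound holds for the distance from $Z$ to $\mathcal N(\alpha,\alpha(1-\alpha)v)$.
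\end{theorem}

The proof rests on the concentration of $Q$. In the next lemma and in the proof of the theorem, constants are absolute.

\begin{lemma}\label{le:shares}
We have $\Var Q\le\E\sum_i\xi_i^4\le C\delta_*^2H$.
\end{lemma}

\begin{proof}
For the first inequality it suffices to show that $\E[\xi_i^2\xi_j^2]\le\E[\xi_i^2]\,\E[\xi_j^2]$ when $i\ne j$. Fix four balls, not necessarily distinct. Let $I$ be the event that the first two descend from the initial ball of $i$. Let $I'$ be the event that the last two descend from that of $j$. Partition each event according to the ancestral lines of its two balls. Each cell prescribes the selections of a fixed set of draws.

If a cell of $I$ and a cell of $I'$ share a draw, they are incompatible, since a ball has only one initial ancestor. Otherwise they are independent. Summing over cells gives $\PP(I\cap I')\le\PP(I)\PP(I')$. Now $M_t^{(i)}$ is a deterministic positive combination of the indicators that a ball descends from the initial ball of $i$. Expanding the squares and letting $t\to\infty$ proves the claim.

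For the second inequality, reveal the draws one at a time. Then $\xi_i-p_i(0)$ is the sum of the martingale differences $Y_{j,t}=\gamma_j(t)(X_j^{t+1}-Z_j^t)$ of the process in which $i$ alone starts white. Rosenthal's inequality \citep[Theorem 2.12]{HH80} states that
\[
\E(\xi_i-p_i(0))^4\le C\,\E\Big(\sum_{j,t}\E[Y_{j,t}^2\mid\F_t]\Big)^2+C\sum_{j,t}\E Y_{j,t}^4 .
\]
By \eqref{eq:gamma}, the inner sum is at most $2\delta_*\sum_tM_t^{(i)}/(t+1)^2$. Its $L^2$ norm is at most $C\delta_*\|\xi_i\|_2$. Summed over $i$, the first terms therefore contribute at most $C\delta_*^2v$. Next, $\E Y_{j,t}^4\le\delta_j^4(t+1)^{-4}\E Z_j^t$, and the values of $Z_j^t$ in the $N$ processes add up to $1$. So the second terms contribute at most $C\sum_j\delta_j^4\le C\delta_*^2H$. We conclude using $\sum_ip_i(0)^4\le16\delta_*^2H$ and $v\le5H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Put $s^2=\alpha(1-\alpha)$ and $\Lambda=\E\sum_i\xi_i^4$. Given $\xi$, the variable $Z-\alpha=\sum_i\xi_i(\sigma_i-\alpha)$ is a sum of independent centered terms. Its variance is $s^2Q$, and the third absolute moments add up to at most $s^2\sum_i\xi_i^3$. By the Berry--Esseen theorem \citep[Section XVI.5]{F71}, its conditional distance to $\mathcal N(0,s^2Q)$ is at most $C\sum_i\xi_i^3/(sQ^{3/2})$.

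On $\{Q\ge v/2\}$, this normal law is within $C|Q-v|/v$ of $\mathcal N(0,s^2v)$. The complementary event has probability at most $2\E|Q-v|/v$. We have $\E|Q-v|\le\sqrt\Lambda$ because $\Var Q\le\Lambda$, and $\E\sum_i\xi_i^3\le\sqrt{v\Lambda}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:BE}
\dK\Big(\sum_i\xi_i\sigma_i,\ \mathcal N(\alpha,s^2v)\Big)\le\frac{C\sqrt\Lambda}{s\,v}.
\end{equation}
By Lemma~\ref{le:shares} and $v\ge H/4$, the right side is at most $C\Delta(G)/s$.

The beta distribution has a representation of the same kind. Let $\xi_k'=V_k\prod_{l<k}(1-V_l)$, where the $V_k$ are independent with law $\Be(1,m)$. Let the $\sigma_k'$ be independent Bernoulli variables of mean $\alpha$, independent of $\xi'$. Then $\sum_k\xi_k'\sigma_k'$ has law $\Be(\alpha m,(1-\alpha)m)$ \citep{S94}. With $Q'=\sum_k(\xi_k')^2$, the Ewens sampling formula \citep[Chapters 2--3]{P06} gives $\E Q'=1/(m+1)=v$ and
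\[
\Lambda':=\E\sum_k(\xi_k')^4=\frac6{(m+1)(m+2)(m+3)},\qquad
\E(Q')^2=\frac{m+6}{(m+1)(m+2)(m+3)} .
\]
Thus $\Var Q'\le\Lambda'\le6v^3$. The proof of \eqref{eq:BE} applies to $\xi'$ and gives, for any $m>0$,
\begin{equation}\label{eq:betanormal}
\dK\Big(\Be(\alpha m,(1-\alpha)m),\ \mathcal N\Big(\alpha,\frac{s^2}{m+1}\Big)\Big)\le\frac{C}{s\sqrt{m+1}} .
\end{equation}
For our value of $m$, $(m+1)^{-1/2}\le\sqrt{5H}\le\sqrt5\,\Delta(G)$ because $H\le\delta_*$. The triangle inequality completes the proof.
\end{proof}

The bound involves no spectral gap. For fixed $\alpha$ it is of order $N^{-1/2}$ on every regular network, from the cycle to the complete graph. We now show that $\Delta$ is the right quantity.

\begin{theorem}\label{th:iff}
Fix $\alpha\in(0,1)$ with $\alpha\ne1/2$. Let $(G_n)$ be a sequence of connected networks, and let $Z_{(n)}$ be the consensus on $G_n$ under $\PP_\alpha$. Then
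\[
\inf_{a,b>0}\dK\big(Z_{(n)},\Be(a,b)\big)\to0\quad\Longleftrightarrow\quad\Delta(G_n)\to0 .
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:approx}. For necessity, suppose that along a subsequence $\dK(Z_{(n)},\Be(a_n,b_n))\to0$ while $\Delta(G_n)$ stays bounded away from $0$. The atom $\alpha^N$ forces $N\to\infty$, hence $D\to\infty$. After a further extraction, either $H\to0$ or $H\ge\eta$ for some $\eta>0$. Constants below do not depend on $n$.

\emph{Case 1: $H\to0$.} Then $Z_{(n)}\to\alpha$ in probability, so $a_n/(a_n+b_n)\to\alpha$ and $a_n+b_n\to\infty$. By \eqref{eq:betanormal}, some affine normalization of $Z_{(n)}$ converges to the standard normal law.

Let $T_n=(Z_{(n)}-\alpha)/\sqrt{\alpha(1-\alpha)v}$. By \eqref{eq:xi} and Lemma~\ref{le:shares}, $\E(Z_{(n)}-\alpha)^4\le3\E Q^2\le Cv^2$. So along a subsequence $T_n$ converges in law, together with its first three moments, to a variable of variance $1$. By the convergence of types theorem this variable is normal. Hence $\E T_n^3\to0$. But \eqref{eq:xi} gives
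\[
\E(Z_{(n)}-\alpha)^3=\alpha(1-\alpha)(1-2\alpha)\,\E\sum_i\xi_i^3,\qquad
\E\sum_i\xi_i^3\ge\max_ip_i(0)^3\ge\frac{\delta_*^3}8 .
\]
Since $\alpha\ne1/2$ and $v\le5H$, we get $|\E T_n^3|\ge c\,\Delta(G_n)^3$, a contradiction.

\emph{Case 2: $H\ge\eta$.} Along a subsequence, $Z_{(n)}$ converges in law to a variable $Z_\infty$ with mean $\alpha$ and positive variance. The laws $\Be(a_n,b_n)$ have the same limit, so $a_n+b_n$ is bounded. Therefore $Z_\infty$ is either beta or Bernoulli. In both cases $\E e^{-\theta Z_\infty}\ge c\theta^{-C}$ for $\theta\ge1$. We show that this transform in fact decays faster than any power.

Let $k$ be an agent of maximal degree. Since $\delta_*\ge H$, we have $d_k\ge\eta D\to\infty$. Fewer than $\eta D/2$ agents have degree above $2/\eta$. So the set $J$ of neighbors of $k$ with degree at most $2/\eta$ has at least $d_k/2$ elements.

Fix an integer $T\ge2$ and run \eqref{eq:rec} from $\lambda=1/(20D)$. The constants that follow do not depend on $T$ either. By Lemma~\ref{le:laplace}(i)--(ii) and the independence of the signals,
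\begin{equation}\label{eq:hub}
\E e^{-TZ_{(n)}/5}\le\E\exp\Big(-\sum_j\lambda_j(0)\sigma_j\Big)\le\exp\Big(-\alpha\sum_{j\in J}\big(1-e^{-\lambda_j(0)}\big)\Big).
\end{equation}
At all times $\sum_{i\in N(k)}\lambda_i(t)\ge\eta/20$. Hence \eqref{eq:rec} gives $\lambda_k(t)\ge c\log(T/t)/d_k$ for $1\le t\le T$. For $n$ large this lower bound is at most $1$. Inserting it into \eqref{eq:rec} for $j\in J$,
\[
\lambda_j(0)\ge\frac c{d_k}\sum_{t=1}^T\frac{\log(T/t)}t\ge\frac{c\,(\log T)^2}{2d_k}.
\]
Letting $n\to\infty$ in \eqref{eq:hub} yields $\E e^{-TZ_\infty/5}\le\exp(-c(\log T)^2)$ for every $T\geq2$. This contradicts the polynomial lower bound.
\end{proof}

On a star, $\Delta=\sqrt{1-1/N}$. For $\alpha=0.75$, the value used in Figure~2 of \citet{M22}, the consensus on large stars therefore stays at a positive distance from the whole beta family, however close the fit may look.

\section{Future Work}

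We have no closed form for the factor $g_\sigma$ in Theorem~\ref{th:main}, and we do not know whether it can be constant for some network and profile. Bounds on $g_\sigma$ that are explicit in $G$ would show where the approximation of Theorem~\ref{th:approx} gives way to the boundary power laws. The last assertion of Corollary~\ref{co:annealed} and the necessity part of Theorem~\ref{th:iff} use $\alpha\ne1/2$. We leave the case of uninformative signals open.

Formula \eqref{eq:ab} also suggests a design problem. A disinformant who can recruit a given number of agents, and who wants to make near-eradication of the false report as unlikely as possible, should maximize $b(\sigma)$. This is a purely combinatorial question about degrees and distances.

\end{document}
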